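\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsfonts,amsmath,amsthm}
\usepackage{titlesec}
\titleformat{\subsection}[runin]{\normalfont\bfseries}{\thesubsection.}{0.5em}{}[.]
\renewcommand{\labelenumi}{(\roman{enumi})}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\scp}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

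\title{The Semismooth Newton Method Can Diverge at Tower Speed\\
for Sparse Deblurring in a Haar Basis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The semismooth Newton method of Griesse and Lorenz is studied for periodic
deblurring with a Poisson or Gaussian kernel and an $\ell^1$ penalty of constant
weight $w$ on the Haar coefficients. The minimizer has $O(\log(1/w))$ nonzero
entries as $w\to0$. Nevertheless, for every nonconstant datum $f$, all
sufficiently small $w$ and every thresholding parameter, the iteration started at
zero is proved to diverge. Its active sets satisfy
$|\cA_{n+1}|\ge\exp(|\cA_n|^{1/2})$ and grow like a tower of exponentials. For the
Poisson kernel the precise law is $\log|\cA_{n+1}|=|\cA_n|^{1+o(1)}$. For both
kernels and all $f$ and $w$, the radius of local convergence is at most
$Cw\log^{15/2}(2+\norm{f}/w)$.
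\end{abstract}

\section{Introduction}

The subject of this article is the problem
\begin{equation}\label{eq:problem}
  \text{Minimize}\quad \Psi(u)=\frac12\norm{Ku-f}^2+w\sum_{k=1}^\infty|u_k|
  \quad\text{over }u\in\ell^2,
\end{equation}
where $w>0$ and $K$ is a bounded injective operator with values in a Hilbert space.

Iterated soft-thresholding solves \eqref{eq:problem} from any initial
value~\cite{DDD}, but it may be slow. Building on~\cite{CNQ,HIK}, Griesse and
Lorenz~\cite{GL} proposed a semismooth Newton method. Its $n$-th step solves a
linear system on a finite active set $\cA_n$, which is found by thresholding with a
parameter $\gamma>0$. They showed that the active sets are uniformly bounded near
the minimizer and deduced local superlinear convergence in $\ell^2$. The size of
the neighborhood and the behavior outside it were left open. Their experiments
suggested that the systems remain small and that, with a suitable $\gamma$, the
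initial value matters little.

In finite dimensions it is known that methods of this type can cycle, see~\cite{BG}
for complementarity problems and~\cite{CHR} for strictly convex quadratic programs.
Safeguards for $\ell^1$ problems include filters~\cite{MU}, line
searches~\cite{HR1,HR2} and continuation in $w$~\cite{FJL}. The cycling examples
use specially chosen matrices and data, and their iterates are bounded. More
recently, Papadopoulos and Hinterm\"uller~\cite{PH} analyzed the growth of
iteration counts under mesh refinement for obstacle and Signorini problems. There
the local Newton theory is itself unavailable in function space. We know of no
earlier proof that the active sets in~\cite{GL} can be unbounded.

We show that they are unbounded, with extremely fast growth, for an operator used
in~\cite[Section~4.2]{GL} to demonstrate the method. Let $\T=\R/\Z$ and $K=AB$,
where $B:\ell^2\to L^2(\T)$ is Haar synthesis and $A$ is the convolution with one
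of the Fourier multipliers
\[
  \text{(P)}\quad a_m=e^{-2\pi\lambda|m|},\qquad\qquad
  \text{(G)}\quad a_m=e^{-\kappa m^2},\qquad m\in\Z,
\]
with $\lambda,\kappa>0$. Case (P) is convolution with the Poisson kernel
$(\pi\lambda)^{-1}(1+x^2/\lambda^2)^{-1}$, as in~\cite{GL}. Case (G) is Gaussian
blur. All hypotheses of the local convergence theorem hold. For these two operators
we prove the following.
\begin{enumerate}
\item Let $f$ be nonconstant and $w$ sufficiently small, depending on $f$ and the
  kernel. Then the iteration started at $0$ diverges for every $\gamma$, and
  $|\cA_{n+1}|\ge\exp(|\cA_n|^{1/2})$. In case (P),
  $\log|\cA_{n+1}|=|\cA_n|^{1+o(1)}$ as $n\to\infty$. This remains true if
  $\gamma$ changes in each step and if the steps are damped by factors no smaller
  than $\exp(-|\cA_n|^{1/2})$.
\item For all $f$, $w$ and $\gamma$, the radius of local convergence is at most
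  $CwL^{15/2}$, where $L=\log(2+\norm f/w)$.
\item For fixed nonconstant $f$ and $w\to0$, continuation from zero with this
  iteration as the inner solver and exact warm starts needs at least $cL/\log L$
  stages.
\end{enumerate}
The problem itself is small: its minimizer involves only the first $CL$ Haar
functions.

The cause is a Runge phenomenon which the iteration feeds back into itself. A Newton
step computes an analytic interpolant of minimal norm, on nodes whose density
follows the size of the previous blurred residual's derivative. This density is
never close to uniform. Hence the interpolant is exponentially large and activates
exponentially many new coefficients. The use of potentials to explain the Runge
phenomenon is classical; see~\cite{PTK}, and~\cite{PD} for Gaussian kernels. So is
the use of Blaschke products in optimal interpolation~\cite{FM}. The specific point
here is that thresholding in the Haar basis forces the interpolant to oscillate at
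almost every node, whatever the data are.

Section~\ref{sec:opt} expresses the optimality conditions through an analytic
function and bounds the support of the minimizer. Section~\ref{sec:ssn} analyzes one
Newton step and ends with the divergence theorem. In Section~\ref{sec:cons} we
deduce (i)--(iii).

\subsection*{Notation}
Functions on $\T$ are real-valued, $\norm\cdot$ is the norm of $\ell^2$ or
$L^2(\T)$, and $\norm\cdot_\infty$ is the maximum norm on $\T$. A hat denotes
Fourier coefficients. The constants $c,C>0$ depend only on $\lambda$ or $\kappa$ and
may change from line to line. In case (G) we put $\lambda=1$, so that
$a_m\le Ce^{-2\pi\lambda|m|}$ in both cases. The Haar basis consists of $\psi_1=1$
and the functions $\psi_I$, equal to $|I|^{-1/2}$ on the left half and to
$-|I|^{-1/2}$ on the right half of a dyadic interval $I\subset[0,1)$. The interval
$[i2^{-j},(i+1)2^{-j})$ has \emph{level} $j$ and is identified with the index
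$k=2^j+i+1$. Thus $2^j<k\le2^{j+1}$.

\section{Optimality Conditions}\label{sec:opt}

Let $\mathcal S_\tau(p)_k=\max\{0,|p_k|-\tau\}\sgn p_k$. By~\cite[Section~2]{GL},
problem \eqref{eq:problem} has a unique minimizer $\bar u$, and for any $\gamma>0$
it is the unique solution of
\begin{equation}\label{eq:F}
  \mathcal F(u)=u-\mathcal S_{\gamma w}\bigl(u+\gamma K^*(f-Ku)\bigr)=0 .
\end{equation}
In particular $\bar r=f-K\bar u$ satisfies $|(K^*\bar r)_k|\le w$, with equality on
the support of $\bar u$. Dividing $u$ and $f$ by $w$ reduces the problem, and also
the Newton iteration, to $w=1$.

\begin{definition}
For $q\in L^2(\T)$ let $Dq=-\frac14(Aq)'$.
\end{definition}

The primitive $\Phi_I(x)=\int_0^x\psi_I$ is a nonnegative hat function on $I$ with
integral $|I|^{3/2}/4$. Integration by parts and the mean value theorem give
\begin{equation}\label{eq:coef}
  (K^*q)_I=\scp{Aq}{\psi_I}=4\int_I\Phi_I\,Dq\,dx=|I|^{3/2}\,Dq(\xi)
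  \quad\text{for some }\xi\in I .
\end{equation}

To divide out zeros we use the periodic Blaschke factor of the strip
$|\im\zeta|<\eta$,
\[
  b_\eta(\zeta)=\tanh(\alpha\zeta)\prod_{l=1}^\infty
  \tanh(\alpha(l-\zeta))\tanh(\alpha(l+\zeta)),\qquad\alpha=\frac{\pi}{4\eta}.
\]
We also set $b_\infty(\zeta)=\sin\pi\zeta$ and $G_\eta(x)=-\log|b_\eta(x)|$ for real
$x$. The following standard facts are verified in the appendix.
\begin{itemize}
\item[(B1)] For $\eta<\infty$, the function $b_\eta$ is holomorphic in
  $|\im\zeta|<2\eta$, real on $\R$, and $b_\eta(\zeta+1)=-b_\eta(\zeta)$. Its zeros
  there are the integers, and they are simple. Moreover $|b_\eta|=1$ on
  $|\im\zeta|=\eta$ and $\max_\R|b_\eta|<1$.
\item[(B2)] Each of $G=G_\lambda$ and $G=G_\infty$ is nonnegative, even,
  $1$-periodic and convex on $(0,1)$. It equals $\log(1/|x|)+O(1)$ for
  $|x|\le\frac12$, and $\hat G(m)\ge c/|m|$ for $m\ne0$.
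\item[(B3)] For $\lambda/2\le\eta\le\lambda$ one has
  $G_\eta\le G_\lambda\le G_\eta+C(\lambda-\eta)$.
\end{itemize}

\begin{lemma}\label{lem:analytic}
Let $q\in L^2(\T)$ and $h=Dq$. Then $h$ is holomorphic in $|\im\zeta|<\lambda$ and
\begin{equation}\label{eq:strip}
  |h(\zeta)|\le C\varepsilon^{-3/2}\norm q
  \qquad\text{for }|\im\zeta|\le\lambda-\varepsilon,\quad0<\varepsilon\le\lambda .
\end{equation}
If $M=\norm h_\infty\ge1$ and $\nu\ge\log(2+\norm q)$, then
\begin{enumerate}
\item $\log M\le C\nu$;
\item $\norm{h'}_\infty\le C_1\nu M$, with a constant $C_1\ge2$;
\item for each $\tau\ge1$, the equation $|h|=\tau$ has at most $C\nu$ solutions
  in $\T$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $|\hat h(m)|=\frac\pi2|m|a_m|\hat q(m)|$. The Cauchy--Schwarz inequality
gives \eqref{eq:strip}. In particular $M\le C\norm q$, which implies (i).

Truncate the Fourier series of $h$ at degree $n=\lceil C\nu\rceil$. For large $C$,
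the remainder and its derivative are bounded by $1$. Bernstein's inequality for
trigonometric polynomials yields $\norm{h'}_\infty\le2\pi n(M+1)+1$, and (ii)
follows.

For (iii) we may assume $\tau\le M$. Let $z_1,\dots,z_n$ be distinct zeros of
$h-\tau$ in $\T$. The quotient $(h-\tau)/\prod_i b_{\lambda/2}(\cdot-z_i)$ is
holomorphic on $|\im\zeta|\le\lambda/2$ and has periodic modulus. By the maximum
principle it is bounded by $C\norm q$. Since $h$ has mean zero, it vanishes at some
real point. There we obtain $1\le\tau\le C\norm q\,(\max_\R|b_{\lambda/2}|)^n$, so
$n\le C\nu$. The same argument applies to $h+\tau$.
\end{proof}

\begin{proposition}\label{prop:minimizer}
With $L=\log(2+\norm f/w)$, the minimizer satisfies
\[
  \norm{\bar r}\le\norm f,\qquad \norm{D\bar r}_\infty\le CwL^{3/2},\qquad
  \supp\bar u\subset[1,CL].
\]
\end{proposition}

\begin{proof}
Let $w=1$. The first bound follows from $\Psi(\bar u)\le\Psi(0)$. For the second we
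may assume $M=\norm{D\bar r}_\infty\ge1$. By Lemma~\ref{lem:analytic}(ii), there is
a dyadic interval $I$ with $|I|\ge c/L$ on which $|D\bar r|\ge M/2$. Then
\eqref{eq:coef} gives $1\ge|I|^{3/2}M/2$, so $M\le CL^{3/2}$. Finally, an interval
of level $j$ in $\supp\bar u$ satisfies $1\le2^{-3j/2}M$, and hence $2^j\le CL$.
\end{proof}

\section{Semismooth Newton Method}\label{sec:ssn}

Given $u\in\ell^2$ and $\gamma>0$, the active set and its signs are
\begin{equation}\label{eq:active}
  \cA=\{k:|p_k|>\gamma w\},\qquad s_k=\sgn p_k,\qquad
  \text{where }p=u+\gamma K^*(f-Ku).
\end{equation}
The set $\cA$ is finite. We have $\mathcal F(u)=\gamma(ws-K^*(f-Ku))$ on $\cA$ and
$\mathcal F(u)=u$ off $\cA$. The Newton point $u^+$ is the zero of this affine
expression with $\cA$ and $s$ frozen:
\begin{equation}\label{eq:newton}
  \supp u^+\subset\cA,\qquad (K^*r^+)_k=ws_k\ \text{ for }k\in\cA,\qquad
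  r^+=f-Ku^+ .
\end{equation}
It exists and is unique because $K$ is injective. We consider the iteration
\begin{equation}\label{eq:iteration}
  u^{n+1}=(1-t_n)u^n+t_n(u^n)^+,\qquad \exp(-|\cA_n|^{1/2})\le t_n\le1,
\end{equation}
where $\cA_n$ and $(u^n)^+$ are formed from $u^n$ with an arbitrary $\gamma_n>0$. The
method of~\cite{GL} is the case $t_n=1$, $\gamma_n=\gamma$. No stopping test is
applied.

Outside the support of $u$, the rule \eqref{eq:active} does not involve $\gamma$.
This is all we shall use about it. Up to and including Corollary~\ref{cor:step}, we
therefore study one step in the following situation.

\begin{assumption}\label{ass}
Let $w=1$. The function $q\in L^2(\T)$ and the number $\nu\ge1$ satisfy
\[
  \log(2+\norm f+\norm q)\le\nu,\qquad N:=\norm{Dq}_\infty^{2/3}\ge C_*\nu^5 .
\]
The finite set $\cA\subset\N$ and the signs $s\in\{\pm1\}^{\cA}$ satisfy, for all
$k>\nu$,
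\begin{equation}\label{eq:rule}
  k\in\cA\iff|(K^*q)_k|>1,\qquad\text{and in that case }s_k=\sgn(K^*q)_k .
\end{equation}
\end{assumption}

Here $C_*\ge1$ is a sufficiently large constant depending only on the kernel. In
this section, the constants $c$ and $C$ do not depend on it. We define $u^+$ and
$r^+$ by \eqref{eq:newton} and write $h=Dq$, $M=N^{3/2}$ and $h^+=Dr^+$. Note that
$\log N\le C\nu$ by Lemma~\ref{lem:analytic}(i).

\subsection{Geometry of the active set}
Let $\cT$ be the tree of all dyadic intervals which contain an active interval. Let
$X\subset\T$ consist of $0$ and the midpoints of the members of $\cT$. We number
these \emph{nodes} as $0=x_0<\dots<x_{d-1}$, where $d=|\cT|+1$, and put $x_d=1$.
Endpoints of members of $\cT$ are nodes as well. Each \emph{cell} $[x_i,x_{i+1})$ is
a dyadic interval outside $\cT$ whose parent is in $\cT$. Let
$\mu=\sum_{x\in X}\delta_x$. We first show that the nodes are unevenly distributed.

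\begin{lemma}\label{lem:nodes}
We have $\cA\subset[1,2N]$ and $cN/\nu\le|\cA|\le d\le2N$. Distinct nodes have
distance at least $1/(2N)$, and
\[
  \sup_{m\ne0}\frac{|\hat\mu(m)|}{|m|}\ge c\,\frac N{\nu^2}.
\]
\end{lemma}

\begin{proof}
An active interval of level $j$ has $2^j<N$. This is clear if its index is at most
$\nu$, and otherwise it follows from \eqref{eq:coef} and \eqref{eq:rule}. The upper
bounds and the separation follow.

Let $\rho$ be the largest power of two not exceeding $(1000C_1\nu)^{-1}$. Choose
dyadic intervals $J_1$ and $J_0$ of length $\rho$ which contain a maximum point of
$|h|$ and a zero of $h$, respectively. By Lemma~\ref{lem:analytic}(ii),
\[
  |h|>M/2\ \text{ on }J_1,\qquad |h|\le M/1000\ \text{ on }J_0 .
\]
Since $\rho<1/\nu$, the rule \eqref{eq:rule} applies to all their dyadic
subintervals. Take the level $j$ with $N/4<2^j\le N/2$. All subintervals of $J_1$ of
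this level are active. Their number is $2^j\rho>N\rho/4\ge4$, so
$|\cA|\ge cN/\nu$, and the middle half of $J_1$ contains at least $N\rho/8$ nodes.
In contrast, an active subinterval of $J_0$ of level $j$ has $2^j<N/100$. Thus the
interior of $J_0$ contains at most $N\rho/50$ nodes.

Fix $\chi\in C_c^\infty(0,1)$ with $0\le\chi\le1$ and $\chi=1$ on
$[\frac14,\frac34]$. Let $\chi_0,\chi_1$ be its copies rescaled to $J_0,J_1$. They
have the same mean, and $\sum_m|m||\hat\chi_i(m)|\le C/\rho$. Therefore
\[
  \frac{N\rho}{10}\le\int(\chi_1-\chi_0)\,d\mu
  =\sum_{m\ne0}\bigl(\hat\chi_1(m)-\hat\chi_0(m)\bigr)\hat\mu(-m)
  \le\frac C\rho\sup_{m\ne0}\frac{|\hat\mu(m)|}{|m|}. \qedhere
\]
\end{proof}

The signs $s_I$ are constant over long stretches. Even so, prescribing coefficients
of equal size on successive levels makes $h^+$ oscillate at nearly every node.

\begin{lemma}\label{lem:alternate}
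There are a set $E\subset\{1,\dots,d-1\}$ with $|E|\ge d-C\nu^2$ and points
$y_i\in(x_{i-1},x_{i+1})$, $i\in E$, strictly increasing in $i$, such that
\[
  |h^+(y_i)|\ge\tfrac15\quad(i\in E),\qquad
  h^+(y_i)\,h^+(y_{i+1})<0\quad(i,i+1\in E).
\]
\end{lemma}

\begin{proof}
Put $\tau_j=2^{3j/2}$. Call an interval of level $j$ \emph{exceptional} if
$2^j\le\nu$, or if $|h|$ takes the value $\tau_j$ or $\tau_{j+1}$ on its closure. The
first alternative covers at most $2\nu$ intervals. The second requires $2^j\le N$, so
it occurs on at most $C\nu$ levels. By Lemma~\ref{lem:analytic}(iii) it occurs at
most $C\nu$ times on each. Let $E$ be the set of $i\in\{1,\dots,d-1\}$ for which
$x_i$ is neither the midpoint nor an endpoint of an exceptional interval. Then
$|E|\ge d-C\nu^2$.

Let $I\in\cT$ be a nonexceptional interval of level $j$. The rule \eqref{eq:rule}
applies to $I$ and its subintervals. At least one of them is active, so
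$|h|>\tau_j$ throughout $I$. Hence $h$ has a constant sign $\sigma_I$ on $I$, and
every active subinterval of $I$ carries this sign. By continuity and
\eqref{eq:coef}, one of two cases holds:
\begin{itemize}
\item[(a)] $|h|<\tau_{j+1}$ on $I$. Then $I$ is active and is a leaf of $\cT$.
\item[(b)] $|h|>\tau_{j+1}$ on $I$. Then $I$ and both its halves are active.
\end{itemize}

Let $g=Ar^+$ and let $g_i$ be the mean of $g$ over $[x_i,x_{i+1})$. The functions
$\psi_1$ and $\psi_I$, $I\in\cT$, form an orthonormal basis of the step functions on
the cells. Expand the projection of $g$ in this basis. If $x_i$ is the midpoint of
$I$, the jump at $x_i$ is given by
\begin{equation}\label{eq:jump}
  g_{i-1}-g_i=2|I|^{-1/2}\scp g{\psi_I}
  -\sum_{I'\in\cT,\ x_i\in\partial I'}|I'|^{-1/2}\scp g{\psi_{I'}} .
\end{equation}
For $i\in E$, all intervals in \eqref{eq:jump} are nonexceptional members of $\cT$
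contained in $I$. They are therefore active, and by \eqref{eq:newton} all the inner
products equal $\sigma_I$. In case (a) the sum is empty. In case (b) it includes both
halves of $I$. Consequently
\begin{equation}\label{eq:jumpsign}
  \sigma_I(g_{i-1}-g_i)\ge2\ \text{ in case (a)},\qquad
  \sigma_I(g_{i-1}-g_i)\le2-2\sqrt2\ \text{ in case (b)}.
\end{equation}
Choose $\xi_i\in(x_i,x_{i+1})$ with $g(\xi_i)=g_i$, and then
$y_i\in(\xi_{i-1},\xi_i)$ with
\[
  g_{i-1}-g_i=4h^+(y_i)(\xi_i-\xi_{i-1}).
\]
For $i\in E$ this gives $|h^+(y_i)|\ge(2\sqrt2-2)/4>1/5$.

Finally let $i,i+1\in E$, and let $I$ be the parent of the cell $[x_i,x_{i+1})$. One
of the two nodes is the midpoint of $I$, and the other is the midpoint of a strict
ancestor $I''$ of $I$. Both intervals are nonexceptional. One half of $I$ is not in
$\cT$, so $I$ is in case (a). As $I''$ is not a leaf, it is in case (b). Since
$\sigma_I=\sigma_{I''}$, the two jumps have opposite signs by \eqref{eq:jumpsign}.
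\end{proof}

\subsection{The potential of the nodes}
Let $(b,G)=(b_\lambda,G_\lambda)$ in case (P) and $(b,G)=(b_\infty,G_\infty)$ in case
(G). By (B2), $G$ is nonincreasing on $(0,\frac12]$. With $|x|$ denoting the distance
to $0$ in $\T$, define
\[
  \tilde G(x)=G\bigl(\max\{|x|,\tfrac1{2N}\}\bigr),\quad
  U(y)=\sum_{x\in X}\tilde G(y-x),\quad
  U^*=\max_\T U,\quad \bar U=\int_\T U .
\]
Then $0\le\tilde G\le G$, $\tilde G\le C\nu$ and $\int_\T(G-\tilde G)\le C/N$.

\begin{lemma}\label{lem:potential}
We have $U^*\le CN$, $\ d\int_\T G\le\bar U+C$, and $U^*-\bar U\ge cN/\nu^2-C$.
\end{lemma}

\begin{proof}
The separation of the nodes gives $U^*\le2\tilde G(0)+4N\int_0^{1/2}G\le CN$. Since
$d\le2N$, we have $|\hat U(m)-\hat G(m)\hat\mu(m)|\le C$ for all $m$. The case $m=0$
is the second claim. For $m\ne0$ we have $|\hat U(m)|\le U^*-\bar U$, because the
Fourier coefficients of the nonnegative function $U^*-U$ are bounded by its mean.
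Now use $\hat G(m)\ge c/|m|$ and Lemma~\ref{lem:nodes}.
\end{proof}

The next two lemmas give a lower bound for the potential of the zeros of $h^+$ and
an upper bound for $r^+$. In case (P) it is essential that both have the same
leading term $U^*$.

\begin{lemma}\label{lem:zeros}
Let $P$ be continuous on $\T$ with $\norm{P-h^+}_\infty\le\frac1{10}$. Then there are
a set $Z\subset\T$ of zeros of $P$, with $|Z|$ even and $d-C\nu^2\le|Z|\le d$, and a
point $y\in\T$ such that
\[
  |P(y)|\ge\tfrac1{10},\qquad \sum_{z\in Z}G(y-z)\ge U^*-C\nu^3 .
\]
\end{lemma}

\begin{proof}
Whenever $i,i+1\in E$, Lemma~\ref{lem:alternate} provides a zero of $P$ in
$(y_i,y_{i+1})\subset(x_{i-1},x_{i+2})$. These zeros are distinct. We collect them
in $Z$, omitting one if their number is odd. Then $|Z|$ is as claimed, and
\[
  |Z\cap\Gamma|\ge|X\cap\Gamma|-C\nu^2\qquad\text{for every arc }\Gamma\subset\T .
\]
The superlevel sets of $\tilde G(y-\cdot)$ are arcs. Integrating over their heights,
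which range from $0$ to $\tilde G(0)\le C\nu$, we find
\[
  \sum_{z\in Z}G(y-z)\ge\sum_{z\in Z}\tilde G(y-z)\ge U(y)-C\nu^3
  \qquad\text{for all }y\in\T.
\]

It remains to find $i\in E$ with $U(y_i)\ge U^*-C\nu^3$. For large $C_*$ we have
$|E|\ge2$. A maximum point of $U$ thus lies in a closed arc $\Gamma$ between two
cyclically consecutive points $y_i$. At most $C\nu^2$ nodes lie in $\Gamma$ or within
distance $1/(2N)$ of it, and they contribute at most $C\nu^3$ to $U$. By (B2), the
contribution of all other nodes is convex on $\Gamma$. It is therefore largest at an
endpoint, which we take as $y$.
\end{proof}

\begin{lemma}\label{lem:norm}
We have
\[
  \log(2+\norm{r^+})\le
  \begin{cases}
    U^*+C\nu&\text{in case (P)},\\
    \kappa d^2/4+CN&\text{in case (G)}.
  \end{cases}
\]
\end{lemma}

\begin{proof}
By \eqref{eq:newton}, $r^+$ is the orthogonal projection of $f$ onto the affine space
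of all $r$ with $(K^*r)_k=s_k$ for $k\in\cA$. Hence
$\norm{r^+}\le2\norm f+\norm r$ for each such $r$. We construct one by interpolation.

The function $H_0=\sum_{I\in\cA}s_I\Phi_I$ satisfies
$|H_0|\le\frac12\sum_{j\ge0}2^{-j/2}<2$. Let $\omega(\zeta)=1$ if $d$ is odd and
$\omega(\zeta)=\cos\pi\zeta$ if $d$ is even. Then
\[
  H(\zeta)=\sum_{x\in X}H_0(x)\,\omega(\zeta-x)
  \prod_{x'\in X\setminus\{x\}}\frac{b(\zeta-x')}{b(x-x')}
\]
is $1$-periodic, real on $\R$, and equal to $H_0$ on $X$. The coefficient
$\scp{H'}{\psi_I}$ depends only on the values of $H$ at the midpoint and the
endpoints of $I$. Thus $\scp{H'}{\psi_I}=s_I$ for $I\in\cA$. We may take
$r=s_1+A^{-1}H'$, with $s_1=0$ if $1\notin\cA$. By the separation of the nodes, each
product of denominators in $H$ has modulus at least $e^{-U^*}$.

In case (P), $|b|=1$ and $|b'|\le C$ on $|\im\zeta|=\lambda$. So
$|H'|\le Cd^2e^{U^*}$ there, and Parseval's identity gives
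\[
  \norm{A^{-1}H'}^2\le\int_0^1\bigl(|H'(x+i\lambda)|^2+|H'(x-i\lambda)|^2\bigr)dx
  \le Cd^4e^{2U^*}.
\]
In case (G), $H$ is a trigonometric polynomial of degree at most $d/2$ with
$\norm H_\infty\le2de^{U^*}$. Hence $\norm{A^{-1}H'}\le Cd^2\exp(U^*+\kappa d^2/4)$.
The claims follow from $\log d\le C\nu$, $\norm f\le e^\nu$, $\nu\le N$ and
$U^*\le CN$.
\end{proof}

\subsection{Divergence of the semismooth Newton method}
We can now show that one step amplifies $h$ exponentially.

\begin{proposition}\label{prop:runge}
Under Assumption~\ref{ass}, $\ \log\norm{h^+}_\infty\ge cN/\nu^2$.
\end{proposition}

\begin{proof}
In each case we choose $P$ with $\norm{P-h^+}_\infty\le\frac1{10}$, take $Z$ and $y$
from Lemma~\ref{lem:zeros}, and prove
\begin{equation}\label{eq:goal}
  \int_\T\log|P|\ge U^*-d\int_\T G-C\nu^3 .
\end{equation}
By Lemma~\ref{lem:potential} the right side is at least $cN/\nu^2-C\nu^3$. Since
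$N\ge C_*\nu^5$, this proves the proposition for large $C_*$.

\emph{Case (P).} Let $P=h^+$ and $\eta=\lambda-1/N$; we may assume
$\eta\ge\lambda/2$. The function
\[
  \varphi=P\Big/\prod_{z\in Z}b_\eta(\cdot-z)
\]
is periodic and holomorphic on $|\im\zeta|\le\eta$. By \eqref{eq:strip},
Lemma~\ref{lem:norm} and the maximum principle, its maximum modulus $\Lambda$ on this
strip satisfies
\[
  \log\Lambda\le\log\bigl(CN^{3/2}\norm{r^+}\bigr)\le U^*+C\nu .
\]
On the other hand, Lemma~\ref{lem:zeros}, (B3) and $|Z|\le2N$ give
\[
  \log\Lambda\ge\log|\varphi(y)|=\log|P(y)|+\sum_{z\in Z}G_\eta(y-z)
  \ge U^*-C\nu^3 .
\]
So $v=\log\Lambda-\log|\varphi|$ is nonnegative and superharmonic, with
$v(y)\le C\nu^3$.

We pass from this value to the mean $V(t)=\int_0^1v(x+it)\,dx$. By Jensen's formula,
$V$ is concave on $[0,\eta]$. It is nonnegative, so $V(0)\le2V(\eta/2)$. The harmonic
measure of the strip $|\im\zeta|<\eta/2$ at $y$ has density
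$\bigl(2\eta\cosh(\pi(x-y)/\eta)\bigr)^{-1}$ on each boundary line. This is at least
$c$ for $|x-y|\le\frac12$, so superharmonicity gives $v(y)\ge cV(\eta/2)$. Hence
$V(0)\le C\nu^3$, and
\[
  \int_\T\log|P|=\log\Lambda-V(0)-|Z|\int_\T G_\eta
\]
satisfies \eqref{eq:goal}.

\emph{Case (G).} Let $P$ be the Fourier sum of $h^+$ of degree
$n=\lceil d/2+C_2\nu\rceil$. By Lemma~\ref{lem:norm} and $\nu d\ge cN$,
\[
  \norm{P-h^+}_\infty\le\pi\norm{r^+}\sum_{m>n}me^{-\kappa m^2}
  \le C\norm{r^+}e^{-\kappa n^2}\le Ce^{CN-\kappa C_2\nu d}\le\tfrac1{10}
\]
for a suitable constant $C_2$. The quotient
$\varphi=P/\prod_{z\in Z}\sin\pi(\cdot-z)$ is a trigonometric polynomial of degree
$n'\le n-|Z|/2\le C\nu^2$. Factorization and Jensen's formula give Mahler's
inequality $\norm\varphi_\infty\le4^{n'}\exp\int_\T\log|\varphi|$. Thus
\[
  \int_\T\log|\varphi|\ge\log|\varphi(y)|-C\nu^2\ge U^*-C\nu^3
\]
by Lemma~\ref{lem:zeros}. Since
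$\int_\T\log|P|=\int_\T\log|\varphi|-|Z|\int_\T G$, we again obtain \eqref{eq:goal}.
\end{proof}

It remains to check that the hypothesis reproduces itself. The following definition
applies to every $w>0$.

\begin{definition}
Let $u$ be finitely supported, $r=f-Ku$, and let $k(u)$ be the least $k\ge1$ with
$\supp u\subset[1,k]$. Put
\[
  \nu(u)=k(u)+\log\Bigl(2+\frac{\norm f+\norm r}w\Bigr),\qquad
  N(u)=\Bigl(\frac{\norm{Dr}_\infty}w\Bigr)^{2/3}.
\]
We call $u$ \emph{supercritical} if $N(u)\ge C_*\nu(u)^5$.
\end{definition}

\begin{corollary}\label{cor:step}
Let Assumption~\ref{ass} hold. Let either $u'=u^+$, or $u'=(1-t)u+tu^+$ where
$q=f-Ku$, $k(u)\le\nu$ and $\exp(-|\cA|^{1/2})\le t\le1$. Then $u'$ is supercritical,
and
\[
  \nu(u')\le CN^\beta,\qquad \log N(u')\ge cN/\nu^2\ge cN^{3/5},
\]
with $\beta=1$ in case (P) and $\beta=2$ in case (G).
\end{corollary}

\begin{proof}
We have $k(u')\le2N$ and $f-Ku'=(1-t)q+tr^+$, with $t=1$ in the first alternative.
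Lemmas~\ref{lem:nodes}, \ref{lem:potential} and~\ref{lem:norm} give the bound for
$\nu(u')$. By Proposition~\ref{prop:runge},
\[
  N(u')^{3/2}\ge t\norm{h^+}_\infty-M\ge\exp\bigl(cN/\nu^2-\sqrt{2N}\bigr)-N^{3/2}.
\]
As $N/\nu^2\ge N^{3/5}$ and $N\ge C_*$, the bound for $N(u')$ follows when $C_*$ is
large. Increasing $C_*$ if necessary, we get
$N(u')\ge\exp(cN^{3/5})\ge N\,(CN^\beta)^5\ge C_*\nu(u')^5$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $K=AB$ with $A$ as in (P) or (G), and let $f\in L^2(\T)$ and $w>0$. Let $u^0$ be
supercritical, and let $u^n$ be generated by \eqref{eq:iteration} with any parameters
$\gamma_n>0$. Then all iterates are supercritical, the quantities $|\cA_n|$,
$\norm{u^n}$ and $\Psi(u^n)$ tend to infinity, and
\[
  |\cA_{n+1}|\ge\exp\bigl(|\cA_n|^{1/2}\bigr)\qquad\text{for all }n\ge0 .
\]
As $n\to\infty$, we have $\log|\cA_{n+1}|\ge|\cA_n|^{1-o(1)}$ in both cases, and
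\[
  \log|\cA_{n+1}|=|\cA_n|^{1+o(1)}\qquad\text{in case (P)}.
\]
\end{theorem}

\begin{proof}
Scale to $w=1$ and write $N_n=N(u^n)$, $\nu_n=\nu(u^n)$. If $u^n$ is supercritical,
Assumption~\ref{ass} holds with $q=f-Ku^n$ and $\nu=\nu_n$. Indeed, $u^n_k=0$ for
$k>\nu_n$, so \eqref{eq:active} reduces to \eqref{eq:rule} for every $\gamma_n$. By
Corollary~\ref{cor:step} and induction, all iterates are supercritical. Together with
Lemmas~\ref{lem:nodes} and~\ref{lem:analytic}(i), the corollary gives
\begin{equation}\label{eq:recursion}
  cN_n^{4/5}\le c\frac{N_n}{\nu_n}\le|\cA_n|\le2N_n,\qquad
  c\frac{N_n}{\nu_n^2}\le\log N_{n+1}\le C\nu_{n+1}\le CN_n^\beta .
\end{equation}
For large $C_*$ it follows that $N_{n+1}\ge2N_n$ and
\[
  \log|\cA_{n+1}|\ge cN_n^{3/5}-C\ge(2N_n)^{1/2}\ge|\cA_n|^{1/2}.
\]
In particular $N_n$ and $|\cA_n|$ tend to infinity. So do $\Psi(u^n)$ and
$\norm{u^n}$, because $\norm{f-Ku^n}\ge cN_n^{3/2}$ by \eqref{eq:strip}.

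For $n\ge1$ we have $\nu_n\le CN_{n-1}^\beta\le C(\log N_n)^{5\beta/3}$, and hence
$\nu_n=N_n^{o(1)}$. Now \eqref{eq:recursion} yields $|\cA_n|=N_n^{1+o(1)}$ and
$N_n^{1-o(1)}\le\log|\cA_{n+1}|\le CN_n^\beta$. This proves the remaining claims.
\end{proof}

\begin{remark}
\begin{enumerate}
\item The proof never uses which indices $k\le k(u^n)$ are active, or which signs
  they receive. The theorem therefore also holds for coordinatewise parameters
  $\gamma$, and for any other rule for keeping, dropping or reversing the current
  coefficients.
\item Line searches that permit arbitrarily short steps, as in~\cite{HR1,HR2}, are
  not ruled out. The theorem shows that such steps are needed. A line search along the
  directions \eqref{eq:newton} with $t_n\le1$ can converge from a supercritical
  vector only if it accepts some $t_n<\exp(-|\cA_n|^{1/2})$.
\end{enumerate}
\end{remark}

\section{Consequences for Computation}\label{sec:cons}

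We apply Theorem~\ref{thm:main} to the usual ways of starting the method.
Throughout, $K=AB$ with $A$ as in (P) or (G), and $L=\log(2+\norm f/w)$. The constant
$C_*$ is now fixed. Constants with a subscript $f$ may also depend on the data.

\subsection{Standard initial values}
The deblurring experiment in~\cite{GL} uses two deterministic initial values, $0$ and
$K^*f$. Both fail when the weight is small.

\begin{corollary}\label{cor:zero}
Let $f\in L^2(\T)$ be nonconstant. There is $w_*>0$, depending only on $f$ and the
kernel, such that the following holds for $0<w<w_*$ and all $\gamma_n>0$.
\begin{enumerate}
\item The vector $u^0=0$ is supercritical, and
  $|\cA_1|\ge\exp\bigl(c_fw^{-2/3}/\log^2(1/w)\bigr)$.
\item If $u^0=K^*f$ and $t_0=1$, then $u^1$ is supercritical.
\end{enumerate}
Thus the iteration \eqref{eq:iteration} diverges as in Theorem~\ref{thm:main}, in the
second case from $n=1$ on.
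\end{corollary}

\begin{proof}
Fix $m\ne0$ with $\hat f(m)\ne0$. Since $0<a_m<1$, we have $Df\ne0$. So
$N(0)=c_fw^{-2/3}$, while $\nu(0)\le C_f\log(1/w)$ for small $w$. This and
\eqref{eq:recursion} prove (i).

For (ii), put $\theta=1+1/\gamma_0$. Since $KK^*=A^2$,
\[
  u^0+\gamma_0K^*(f-Ku^0)=\gamma_0K^*q,\qquad q=\theta f-A^2f .
\]
We have $\norm q\le\theta\norm f$. The $m$-th Fourier coefficient shows
$\norm{Dq}_\infty\ge c_f\theta$, because $\theta-a_m^2\ge(1-a_m^2)\theta$. After
division by $w$, the rule \eqref{eq:rule} holds for all $k$, with
$N\ge c_f(\theta/w)^{2/3}$, and we may take $\nu=C_f\log(\theta/w)$. Since
$\theta\ge1$, Assumption~\ref{ass} holds for small $w$, uniformly in $\gamma_0$. Now
apply Corollary~\ref{cor:step}.
\end{proof}

Suppose that the problem is restricted to the first $k_{\max}$ Haar functions. The
iterates started at zero are unchanged as long as $\cA_n\subset[1,k_{\max}]$. For $f$
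and $w$ as in Corollary~\ref{cor:zero}, the sizes of the Newton systems therefore
have no bound independent of $k_{\max}$. This does not conflict with the successful
runs in~\cite{GL}, which concern one weight and one discretization. Our result is
asymptotic, and its proof gives no realistic numerical value for $w_*$.

\subsection{Radius of convergence}
By~\cite[Section~3.4]{GL}, for each fixed $\gamma$ the undamped method converges on
some ball about $\bar u$. No choice of $\gamma$ makes this ball much larger than $w$.
Let $e_2\in\ell^2$ be the unit vector belonging to the coarsest wavelet.

\begin{corollary}\label{cor:radius}
For all $f\in L^2(\T)$ and $w>0$, the vector $\bar u+\sigma we_2$ is supercritical
whenever $|\sigma|\ge CL^{15/2}$. Hence, for every $\gamma>0$, a ball about $\bar u$
on which the method converges has radius at most $CwL^{15/2}$.
\end{corollary}

\begin{proof}
Let $u=\bar u+\sigma we_2$. Since $DKe_2\ne0$, Proposition~\ref{prop:minimizer} gives
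\[
  N(u)^{3/2}\ge c|\sigma|-CL^{3/2},\qquad
  \nu(u)\le C\bigl(L+\log(2+|\sigma|)\bigr).
\]
As $L\ge\log2$, the inequality $N(u)\ge C_*\nu(u)^5$ holds once $|\sigma|/L^{15/2}$
exceeds a constant.
\end{proof}

As a bound valid for all data and all $\gamma$, this is optimal up to the power of
$L$. Indeed, let $f$ be constant, $\gamma=1$ and $\norm{u-\bar u}\le w$. Then
$p=(\mathrm{Id}-K^*K)(u-\bar u)+K^*f$ in \eqref{eq:active}. The first summand has
norm at most $w$ and vanishes at $k=1$, while the second vanishes at all $k>1$. Hence
$u^+=\bar u$.

\subsection{Continuation}
A common remedy is to solve the problem for decreasing weights $w_1>\dots>w_J=w$. We
start the first stage at zero and each later stage at the exact minimizer of the
preceding one.

\begin{corollary}
Fix a nonconstant $f$. If the iteration \eqref{eq:iteration} converges in every
stage, then
\[
  J\ge\Bigl(\frac2{15}-o(1)\Bigr)\frac{\log(1/w)}{\log\log(1/w)}
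  \qquad\text{as }w\to0,
\]
however the weights $w_i$ and the parameters $\gamma_n$ are chosen.
\end{corollary}

\begin{proof}
Put $w_0=\infty$ and $m_i=\min\{w_i,\norm{Df}_\infty\}$. Let $u$ be the initial value
of stage $i$ and $r=f-Ku$. If $u$ has a nonzero wavelet coefficient, then
$\norm{Dr}_\infty\ge w_{i-1}$ by optimality and \eqref{eq:coef}. Otherwise $Dr=Df$.
In both cases $\norm{Dr}_\infty\ge m_{i-1}$.

With respect to the weight $w_i$ we have $\nu(u)\le CL$ by
Proposition~\ref{prop:minimizer}, and $u$ is not supercritical. Hence
$m_{i-1}\le Rw_i$ with $R=CL^{15/2}\ge1$, and so $m_{i-1}\le Rm_i$. It follows that
$\norm{Df}_\infty=m_0\le R^Jw$. Taking logarithms proves the claim.
\end{proof}

\section{Conclusion}

For Poisson and Gaussian deblurring in the Haar basis with constant weights, the
local convergence theorem of Griesse and Lorenz cannot be made global by any choice
of $\gamma$. Its radius is at most $w$ times a power of a logarithm. For nonconstant
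data and small $w$, the iteration started at zero produces linear systems whose sizes
grow like a tower, although the minimizer has only logarithmically many nonzero
coefficients. The proof relies on the analyticity of the kernel and on the tree
structure of the Haar system. We do not know whether a similar divergence occurs for
finitely smoothing operators or for smoother wavelets. The optimal power of $L$ in
Corollary~\ref{cor:radius} also remains open.

\section*{Appendix}

We verify (B1)--(B3). In $|\im\zeta|<2\eta$, the function $\tanh(\alpha\zeta)$ is
holomorphic and has a single, simple zero at $0$. Its modulus is $1$ on
$|\im\zeta|=\eta$ and less than $1$ on $\R$. The factors of $b_\eta$ tend to $1$
exponentially fast, locally uniformly. The shift $\zeta\mapsto\zeta+1$ permutes them
and changes one sign. This gives (B1).

For finite $\eta$ we have
\[
  G_\eta(x)=\sum_{l\in\Z}\log\coth(\alpha|x-l|).
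\]
The function $\log\coth t$ is positive and convex for $t>0$, decays exponentially,
and equals $\log(1/t)+O(1)$ near $0$. From
$\log\coth t=\sum_{n\ge1\text{ odd}}\frac2ne^{-2nt}$ we obtain
\[
  \hat G_\eta(m)=\sum_{n\ge1\text{ odd}}\frac{2\alpha}{n^2\alpha^2+\pi^2m^2}.
\]
The terms with $n\le|m|$ show $\hat G_\lambda(m)\ge c/|m|$. For
$G_\infty=-\log|\sin\pi x|$ we have $G_\infty''=\pi^2/\sin^2\pi x$ on $(0,1)$ and
$\hat G_\infty(m)=1/(2|m|)$ for $m\ne0$. This gives (B2). Finally,
\[
  \frac{\partial}{\partial\eta}\log\coth(\alpha|t|)
  =\frac1\eta\,\frac{2\alpha|t|}{\sinh(2\alpha|t|)}\ge0 .
\]
The sum of this expression over $t\in x+\Z$ is bounded uniformly in $x$ and in
$\eta\in[\lambda/2,\lambda]$, which gives (B3).

\end{document}
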